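# Arithmetic Limits of Event-Triggered Discrete-Time Multivariable Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how many control updates are needed by the discrete-time event-triggered extremum seeking loop of Rodrigues, Oliveira, Krstić and Allgöwer. We consider quadratic maps with nonzero extremum value, sinusoidal dithers with a period of $N$ samples, and sufficiently small amplitude and gain. The trigger may be any finite-state mechanism with scale-invariant, tie-free tests that keeps the relative sampling error below a fixed $\rho<1$. For fixed probing harmonics coprime to $N$, the least number of updates per period compatible with convergence is of exact order
$$\ln N+p\ln(1+q/p).$$
Here $p<q$ are the two smallest prime factors of $N$, and $q=N$ if $N$ is a power of $p$. If $N$ is prime, no update can be saved in steady state. We also classify the original static rule for all large $N$ and all thresholds outside a countable set. With a gain matched to the amplitudes, it converges if $N$ is even and every harmonic is odd. In all other cases it loses the extremum for every nonsingular gain. Reversing the dither on alternate periods removes this obstruction.

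**Index Terms—** Extremum Seeking; Event-Triggered Control; Discrete-Time Systems; Fundamental Limitations; Roots of Unity.

## I. Introduction

Digital controllers that optimize a plant over a shared network must do two things at once. They must probe the plant persistently, because no model is available, and they must transmit rarely, because communication is costly. Extremum seeking addresses the first requirement and event-triggered control the second.

Extremum seeking (ES) adds a periodic dither to the input and multiplies the output by a matching demodulation signal [2], [3]. The product contains the gradient, together with a much larger term proportional to the value of the map. The method works because the large term cancels over a period.

Event-triggered control (ETC) holds the last transmitted value until the sampling error becomes too large relative to the current signal [4], [5]. Its stability proofs use only this relative error bound. They are indifferent to where the updates fall within a dither period, whereas the cancellation in ES depends on exactly that.

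The two methods were combined in continuous time in [6], and in discrete time in [7] for scalar maps and [1] for multivariable maps. These papers design the trigger for the average system. In particular, [1, Theorem 1] asserts practical convergence and at least two steps between updates. It is natural to ask how much further the number of updates can be reduced if the loop and its relative error bound are kept and the trigger is redesigned.

We answer this question up to constant factors for tie-free finite-state triggers, in the regime of small amplitude and gain and for a nonzero extremum value. When the harmonics are coprime to the period $N$, the answer depends on the two smallest prime factors of $N$, and ranges from order $\ln N$ to exactly $N$ (Theorem 1). For the static rule of [1] and large $N$, we obtain a necessary and sufficient parity condition (Theorem 2). It follows that the conclusions of [1, Theorem 1] do not hold in general for the non-averaged loop.

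The closest later works are the continuous-time small-gain analyses [8], [9], which treat the measured gradient estimate directly. They give sufficient conditions under which the threshold must shrink with the dither amplitude, and a residual bound that grows with the extremum value. They do not decide when this dependence actually occurs. Hybrid averaging is used for other event-triggered ES designs in [10], and the traffic of given triggers for linear plants is studied in [11]. We know of no earlier bound that relates the update count to the factorization of the period.

The analysis rests on the fact that holding times are integers. Cancellation of the large term is therefore a rational relation among roots of unity, and cancellation at one harmonic forces it at all conjugate harmonics. This conjugation principle is classical [13]. We also borrow the cuboid identity of [14], [15] and Jackson's kernel [16]. The new ingredients are an inequality between update counts and symmetrized waiting times, and a construction of schedules with prescribed mean waiting times.

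## II. Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|x\|_H=(x^\top Hx)^{1/2}$. We write $t_+=\max\{t,0\}$ and $\chi(t)=\exp(2\pi\mathrm it)$. Euler's totient is $\varphi$, and $\operatorname{ord}(t)$ is the order of $t$ in $\mathbb Q/\mathbb Z$. Unless indicated otherwise, $\sum_j$ runs over the residues modulo $N$. The transform of an $N$-periodic sequence is
$$\mathcal Ff(\xi)=\sum_jf[j]\chi(\xi j/N).$$

Cyclotomic polynomials are irreducible over $\mathbb Q$. Hence, for rational-valued $f$,
$$\mathcal Ff(\xi)=0\text{ for one }\xi\text{ coprime to }N\ \Longrightarrow\ \mathcal Ff(\xi)=0\text{ for all such }\xi. \tag{1}$$

## III. Problem Formulation

Consider the static map
$$y[k]=Q(\theta[k])=Q^*+\tfrac12(\theta[k]-\theta^*)^\top H^*(\theta[k]-\theta^*),\qquad\theta[k]\in\mathbb R^n. \tag{2}$$

**Assumption 1.** $H^*=H^{*\top}>0$ and $Q^*\ne0$.

Maximization is covered by changing the signs of the map and the gain.

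### A. Event-Triggered Extremum Seeking Loop

Let $h$ be the sampling period, $\omega_i$ the probing frequencies and $a_i>0$ the amplitudes.

**Assumption 2.** The dither period consists of $N$ samples: $\omega_ih=2\pi\nu_i/N$. The harmonics $\nu_i$ are distinct positive integers with $\gcd(\nu_1,\dots,\nu_n)=1$, and $N>2\bar\nu$, where $\bar\nu=\max_i\nu_i$.

Put $a=(\sum_ia_i^2)^{1/2}$, $A=\operatorname{diag}\{a_i/a\}$, $s_i[k]=\sin(2\pi\nu_ik/N)$ and $m[k]=A^{-1}s[k]$. In terms of the estimation error $\tilde\theta$, the loop of [1] is
$$\theta[k]=\theta^*+\tilde\theta[k]+aAs[k],\qquad \hat G[k]=\frac2a\,m[k]\,y[k], \tag{3}$$
$$\tilde\theta[k+1]=\tilde\theta[k]-hK\hat G[k_l],\qquad k_l\le k<k_{l+1}. \tag{4}$$
Here $0=k_0<k_1<\cdots$ are the updates. The sampling error is $e[k]=\hat G[k_l]-\hat G[k]$.

Only $\omega_ih$ and $hK$ enter the loop. We take $h$ small with $N$ fixed, as in the discrete-time averaging theory [12] used in [1]. This is equivalent to fixing the sampling period and reducing the gain.

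### B. Event-Triggering Mechanisms

The *static rule* of [1] is
$$k_{l+1}=\min\{k>k_l:\ \|\hat G[k_l]-\hat G[k]\|>\rho\|\hat G[k]\|\}, \tag{5}$$
with $\rho=\sqrt\sigma/\alpha$ in the notation used there. Since $\hat G[0]=0$, this rule never fires if $\rho\ge1$. We therefore fix $\rho\in(0,1)$.

**Definition 1 (Finite-State Trigger).** A finite-state trigger has finitely many modes, one of them initial, and finitely many continuous tests $\psi:\mathbb R^{2n}\to\mathbb R$. The sign of each test is unchanged when its argument is multiplied by a nonzero scalar. At each step $k\ge1$, the trigger reads the signs of $\psi(\hat G[k_l],\hat G[k])$, where $k_l$ is the last update before $k$. These signs and the mode determine whether $k$ is an update, and the next mode.

- The trigger is *$\rho$-safe* if it maintains $\|e[k]\|\le\rho\|\hat G[k]\|$ for every input sequence.
- Its *nominal run* is its response to the input $m[k]$ in place of $\hat G[k]$.
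- It is *tie-free* if no test vanishes along the nominal run.

The number of modes is unrestricted, so counters, early updates and switched thresholds are allowed. The static rule is a $\rho$-safe trigger with one mode. By Lemma 2(a) below, it is tie-free unless $\rho$ equals one of the ratios $\|m[j]-m[k]\|/\|m[k]\|$. This excludes finitely many thresholds for each $N$, and countably many in total.

Let $\Omega_R=\{x:\|x\|_{H^*}\le R\}$. Call $R>0$ *allowed* if $Q$ has no zero on $\theta^*+\Omega_R$. Every $R$ is allowed if $Q^*>0$, and every $R<\sqrt{2|Q^*|}$ is allowed otherwise.

**Definition 2 (Seeking and Losing the Extremum).** Each property below is required for every map satisfying Assumption 1, every allowed $R$, and all $0<a\le a^*$ and $0<h\le a^3$. The positive constants $a^*,\lambda,\bar C$ may depend on all data except $a$, $h$ and the initial condition.

1. A trigger *seeks the extremum* if, for $K=\kappa A^2$ with any $\kappa>0$, all solutions with $\tilde\theta[0]\in\Omega_{R/2}$ satisfy
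$$\|\theta[k]-\theta^*\|_{H^*}\le \exp(-\lambda hk)\|\theta[0]-\theta^*\|_{H^*}+\bar Ca,\qquad k\ge0. \tag{6}$$
2. It *loses the extremum* if, for every nonsingular $K$, every solution $\tilde\theta$ starting in $\Omega_R$ leaves $\Omega_R$ within $\bar Ca/h$ steps.

The second property includes the solution starting at the optimizer. For equal amplitudes, the gain in the first property is a multiple of the identity, as in the simulation of [1].

### C. Average Closed-Loop System

In a nominal run, the mode and the residues of $k$ and $k_l$ modulo $N$ evolve autonomously in a finite set. The updates are therefore eventually periodic, with some period $LN$. If there are infinitely many, we extend their periodic part to a set $\mathcal K\subset\mathbb Z$, called the *schedule*.

For $k\in\mathcal K$, let $\tau[k]$ be the time until the next update. Set $\tau[k]=0$ for $k\notin\mathcal K$. Define
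$$U=\frac{|\mathcal K\cap[0,LN)|}{L},\qquad w[j]=\frac1L\sum_{t=0}^{L-1}\tau[j+tN],$$
$$b=\frac1N\sum_jw[j]s[j],\qquad W=\frac2N\sum_jw[j]s[j]s[j]^\top. \tag{7}$$
Thus $U$ is the mean number of updates per dither period, and $b$ is the mean of the held dither. Updating at every step gives $b=0$ and $W=I_n$.

**Lemma 1 (Average Dynamics).** Consider a tie-free finite-state trigger with infinitely many nominal updates, under Assumptions 1 and 2. Let $R$ be allowed, $a$ sufficiently small and $h\le a^3$. Until $\tilde\theta$ first leaves $\Omega_R$, the actual updates are the nominal ones. After a fixed transient, and for $k$ a multiple of $P=LN$,
$$\tilde\theta[k+P]=\tilde\theta[k]-hPK\Big\{\frac2aQ(\theta^*+\tilde\theta[k])A^{-1}b+A^{-1}WAH^*\tilde\theta[k]+\mathcal O(a)\Big\} \tag{8}$$
up to that exit time. If $b\ne0$, the trigger loses the extremum. If $b=0$ and $W>0$, it seeks the extremum.

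The proof is in Appendix B.

### D. Waiting Times

From now on, $c$, $C$ and their indexed versions are positive constants depending only on $\rho$, $A$ and the harmonics. They do not depend on $N$, $L$ or the trigger.

Let $z[k]=\operatorname{dist}(k,\frac N2\mathbb Z)$. Since the harmonics have greatest common divisor one, the curve $t\mapsto(\sin2\pi\nu_it)_i$ vanishes exactly on $\frac12\mathbb Z$. Its derivative is nonzero there. Hence
$$c_1\frac{z[k]}N\le\|m[k]\|\le c_2\frac{z[k]}N,\qquad\|m[j]-m[k]\|\le c_2\frac{|j-k|}N. \tag{9}$$
With $\gamma=\rho c_1/(2c_2)<1$, it follows that
$$|j-k|\le\gamma z[k]\ \Longrightarrow\ \|m[j]-m[k]\|\le\tfrac\rho2\|m[k]\|. \tag{10}$$

Let $r[k]=\min\{t\ge0:k+t\in\mathcal K\}$ be the waiting time. Let $\bar r[j]$ be its mean over $k\equiv j\pmod N$, and put
$$D[j]=1+\bar r[j]+\bar r[1-j].$$
Since $r[k+1]-r[k]=\tau[k]-1$, we have
$$w[j]=1+\bar r[j+1]-\bar r[j],\qquad d[j]:=D[j+1]-D[j]=w[j]-w[-j]. \tag{11}$$
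All these sequences are rational-valued.

**Lemma 2 (Safe Schedules).** The schedule of a $\rho$-safe finite-state trigger has the following properties.

- (a) If $z[k]=0$, the sample held at $k-1$ is nonzero, and both $k$ and $k+1$ are updates.
- (b) $r[k]\le C_1(1+z[k])$ and $D[j]\le C_2(1+z[j])$.
- (c) $2U\ge\sum_j1/D[j]\ge(\ln N)/C_2$.
- (d) The conditions $b_i=0$, $\mathcal Fd(\nu_i)=0$ and $\mathcal FD(\nu_i)=0$ are equivalent.
- (e) If $U>2\bar\nu$, then $W>0$.

*Proof.* Along the nominal run, safety gives
$$(1-\rho)\|m[k]\|\le\|m[k_l]\|\le(1+\rho)\|m[k]\|,\qquad k_l\le k<k_{l+1}. \tag{12}$$

(a) By (12), the held sample vanishes exactly when $m[k]$ does. Since $N\ge3$, zeros of $m$ are not adjacent. The held sample therefore changes at $k$ and at $k+1$. In particular, there are infinitely many updates, and no holding interval is longer than $N$.

(b) By (9) and (12), any $k'$ in the same holding interval as $k$ satisfies $z[k']\le Cz[k]$. At most $4Cz[k]+2$ residues have this property, which bounds the length of the interval and hence $r[k]$. The bound on $D$ follows from $z[1-j]\le z[j]+1$.

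(c) The number $D_0[k]=1+r[k]+r[1-k]$ is the distance from the last point of $-\mathcal K$ below $k$ to the first point of $\mathcal K$ at or above $k$. If $v<v'$ are consecutive points of $\mathcal K\cup(-\mathcal K)$, then $D_0[k]\ge v'-v$ for $v<k\le v'$. Each such interval contributes at most one to $\sum_k1/D_0[k]$. There are at most $2LU$ such intervals modulo $LN$. By convexity,
$$\sum_j\frac1{D[j]}\le\frac1L\sum_{k=0}^{LN-1}\frac1{D_0[k]}\le2U.$$
The second inequality in (c) follows from (b) and $z[j]\le|j|$.

(d) By (11), $2\mathrm iNb_i=\mathcal Fd(\nu_i)=(\chi(-\nu_i/N)-1)\mathcal FD(\nu_i)$.

(e) At least $U$ phases have $w[j]>0$. For $v\ne0$, the trigonometric polynomial $v^\top s$ vanishes at no more than $2\bar\nu$ phases. Hence $v^\top Wv>0$. ∎

## IV. Stability Analysis

Let $p$ be the smallest prime factor of $N$. Let $q$ be the next smallest distinct prime factor, or $q=N$ if there is none. Define
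$$\Lambda(N)=\ln N+p\ln(1+q/p).$$
Theorem 1 identifies $\Lambda(N)$ as the optimal order of the update count.

**Theorem 1.** Fix $\rho\in(0,1)$, $A$ and the harmonics, and consider the loop (2)–(4) under Assumptions 1 and 2. There are $c,C>0$ such that the following statements hold for every $N>2\bar\nu$ coprime to all $\nu_i$.

1. Every tie-free $\rho$-safe finite-state trigger with $U<c\Lambda(N)$ loses the extremum.
2. If $N$ is prime, every such trigger with $U<N$ loses the extremum.
3. Some such trigger with $U\le C\Lambda(N)$ seeks the extremum.

Some special cases are listed below.

| Period $N$ | Optimal updates per period |
|---|---|
| even | $\Theta(\ln N)$ |
| $pq$ with primes $p<q<2p$ | $\Theta(\sqrt N)$ |
| square of a prime | $\Theta(\sqrt N\ln N)$ |
| prime | exactly $N$ |

*Proof.* We first prove the lower bounds and then construct a matching trigger.

*A. Lower Bound on the Number of Updates*

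By Lemma 1, it suffices to bound $U$ from below when $b=0$. In that case, Lemma 2(d) and (1) give
$$\mathcal FD(\xi)=0\quad\text{whenever }\gcd(\xi,N)=1. \tag{13}$$

If $N$ is prime, (13) says that $D$ is constant. By Lemma 2(a), $D[1]=1$. Hence $\bar r\equiv0$ and $U=N$, which proves statement 2.

For general $N$, let $\mu=\lceil q/2\rceil$ and
$$F[j]=\sum_{|\xi|<\mu}(\mu-|\xi|)\chi(\xi j/N)=\frac{\sin^2(\pi\mu j/N)}{\sin^2(\pi j/N)}.$$
The Jackson kernel $\mathcal J=F^2/\sum_jF[j]^2$ is nonnegative, has sum one, and contains only harmonics $|\xi|\le2\mu-2<q$. Since $q\le N$,
$$\sum_jF[j]^2=N\sum_{|\xi|<\mu}(\mu-|\xi|)^2\ge\tfrac23N\mu^3,\qquad\sum_jF[j]^2\sin^2\frac{\pi j}N\le\sum_jF[j]=N\mu.$$
Take representatives $|j|\le N/2$, for which $|\sin(\pi j/N)|\ge2|j|/N$. The Cauchy–Schwarz inequality gives
$$\sum_j\mathcal J[j]\,|j|\le\frac N2\sqrt{\frac3{2\mu^2}}\le\frac{2N}q. \tag{14}$$

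Let $\tilde D$ be the cyclic convolution of $D$ and $\mathcal J$. An integer with $|\xi|<q$ is either a multiple of $p$ or coprime to $N$. By (13), $\mathcal F\tilde D$ is therefore supported on multiples of $p$, so $\tilde D$ has period $N/p$. Moreover, Lemma 2(b) and (14) give
$$\tilde D[j]\le C_2(1+|j|+2N/q)\le3C_2(|j|+N/q).$$
Using Lemma 2(c), convexity and this periodicity, we obtain
$$2U\ge\sum_j\frac1{D[j]}\ge\sum_j\frac1{\tilde D[j]}\ge\frac p{3C_2}\sum_{j=0}^{N/p-1}\frac1{j+N/q}\ge\frac p{3C_2}\ln\Big(1+\frac qp\Big).$$
Together with $2U\ge(\ln N)/C_2$, this proves statement 1.

*B. Construction of a Matching Trigger*

For $N$ below any fixed constant, updating at every step suffices. We may thus assume that $N$ is large enough for Lemma 2(c),(e) to give $W>0$ for every safe schedule.

We construct a random set of updates in $\{0,\dots,N\}$ with rational probabilities, and then list its outcomes periodically. The resulting trigger is deterministic.

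*Step 1: Target waiting time.* Put $z_0=\lceil16/\gamma\rceil$, $\eta=1/(4z_0)$ and
$$\delta_p[j]=\operatorname{dist}\big(j,\tfrac N{2p}\mathbb Z\big),\qquad\delta_q[j]=\operatorname{dist}\big(j,\tfrac N{2q}\mathbb Z\big).$$
Define
$$g[j]=\eta(\delta_p[j]-z_0)_++\eta(\delta_q[j]-z_0)_+.$$
This sequence is rational-valued. Since $\delta_p,\delta_q\le z$, it satisfies
$$g[j]\le2\eta(z[j]-z_0)_+,\qquad|g[j+1]-g[j]|\le\tfrac12. \tag{15}$$
Its two summands have periods $N/p$ and $N/q$, and neither $p$ nor $q$ divides any $\nu_i$. Hence $\mathcal Fg(\nu_i)=0$. By (7) and (11), any schedule with $\bar r=g$ has $b=0$.

*Step 2: A sparse set that ensures safety.* Let $\ell[j]$ be the largest power of two not exceeding $\max\{1,\gamma z[j]/2\}$. Draw $Y$ uniformly modulo a power of two larger than $N$, and set
$$\mathcal B=\{0\le j\le N:\ j\equiv Y\pmod{\ell[j]}\}.$$
Then $0,N\in\mathcal B$, and
$$\Pr(j\in\mathcal B)=\frac1{\ell[j]}\le\min\Big\{1,\frac4{\gamma z[j]}\Big\}. \tag{16}$$

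Given $k\in\{0,\dots,N\}$, let $\ell'$ be the largest power of two not exceeding $\max\{1,\gamma z[k]\}$. Choose $j\in(k-\ell',k]$ with $j\equiv Y\pmod{\ell'}$. Then $k-j\le\gamma z[k]$, so $j\ge0$ and $z[j]\le2z[k]$. Thus $\ell[j]$ divides $\ell'$, and $j\in\mathcal B$.

By (10), every set of updates containing $\mathcal B$ keeps the nominal relative error at most $\rho/2$.

*Step 3: Matching the target.* Mark each $j$ with probability $\pi_j$, independently of the other marks and of $Y$. The updates are the points of $\mathcal B$ together with the marks. Let $r[j]$ be the waiting time for an update, and let $r'[j]\ge r[j]$ be the waiting time for a mark.

We choose rational $\pi_N,\dots,\pi_0$ by backward induction so that
$$\mathbb Er[j]=g[j],\qquad\mathbb Er'[j]\le2g[j],\qquad\pi_j\le\frac{3/2}{1+g[j]}. \tag{17}$$
If $g[j]=0$, take $\pi_j=1$. This covers the initial case $j=N$.

Otherwise $z[j]>z_0$. Put
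$$\beta_j=\mathbb E\big[\mathbf 1_{\{j\in\mathcal B\}}(1+r[j+1])\big],$$
a rational number determined by the probabilities already chosen. Since $r'$ is independent of $\mathcal B$, (15), (16) and the induction hypothesis give
$$\beta_j\le\frac4{\gamma z[j]}\big(1+2g[j+1]\big)\le\frac4{\gamma z_0}+\frac{16\eta}\gamma\le\frac12.$$
Define
$$1-\pi_j=\frac{g[j]}{1+g[j+1]-\beta_j}.$$
By (15), the denominator is at least $\frac12+g[j+1]\ge g[j]$ and at most $g[j]+\frac32$. Hence $\pi_j\in[0,1]$, and the last inequality in (17) holds. Finally,
$$\mathbb Er[j]=(1-\pi_j)(1+g[j+1]-\beta_j)=g[j],$$
$$\mathbb Er'[j]=(1-\pi_j)(1+\mathbb Er'[j+1])\le g[j]\,\frac{1+2g[j+1]}{\frac12+g[j+1]}=2g[j].$$
This completes the induction.

*Step 4: The trigger.* Let $L$ be a common denominator of the probabilities of the finitely many outcomes. Concatenate $L$ blocks of length $N$, using each outcome in proportion to its probability. Every block has updates at both endpoints, so the resulting $LN$-periodic schedule has $\bar r=g$.

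Implement this schedule with a counter modulo $LN$. In addition, update whenever the test in (5) fires with a threshold $\rho'\in(\rho/2,\rho)$, chosen to avoid the finitely many ties. The trigger is $\rho$-safe and tie-free. By Step 2, the added test causes no extra nominal update. Since $b=0$ and $W>0$, the trigger seeks the extremum.

*Step 5: Counting updates.* We have $1+g\ge\eta(1+\delta_p+\delta_q)$. By (16) and (17),
$$U\le C\ln N+C\sum_j\frac1{1+\delta_p[j]+\delta_q[j]}. \tag{18}$$
Split the period into $2p$ cells with centers $t_i=iN/(2p)$ and radius $X=N/(4p)$. Let
$$\Delta_i=\operatorname{dist}\big(t_i,\tfrac N{2q}\mathbb Z\big)=\tfrac N{2q}\operatorname{dist}(iq/p,\mathbb Z).$$
In cell $i$ we have $\delta_p[j]+\delta_q[j]\ge\max\{|j-t_i|,\Delta_i\}$. Its contribution to the sum in (18) is therefore at most
$$4\sum_{v=0}^{\lfloor X\rfloor}\frac1{2+v+\Delta_i}\le4\ln\Big(2+\frac X{1+\Delta_i}\Big).$$

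If $N$ is a prime power, the total is at most $8p\ln(2+X)\le Cp\ln(1+N/p)$, as required.

Otherwise $q$ is invertible modulo $p$. Two cells have $\Delta_i=0$ and contribute $\mathcal O(\ln N)$. In every other cell $\Delta_i=Nv/(2pq)$ for an integer $1\le v\le p/2$, and each $v$ occurs at most four times. These cells contribute at most
$$16\sum_{1\le v\le p/2}\ln\Big(2+\frac q{2v}\Big)\le16\sum_{v=1}^p\ln\frac{p+q}v\le16p\Big(1+\ln\Big(1+\frac qp\Big)\Big).$$
Thus $U\le C\Lambda(N)$, which proves statement 3. ∎

Theorem 1 leaves room for logarithmic update counts at many odd periods, such as multiples of three. The next theorem shows that the static rule fails at every large odd period. It does not require the harmonics to be coprime to $N$.

**Theorem 2.** Fix $\rho\in(0,1)$, $A$ and the harmonics, and let Assumptions 1 and 2 hold. There is $N_0$ such that, for all $N\ge N_0$, the static rule (5) satisfies $c\ln N\le U\le C\ln N$ and
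$$b=0\iff N\text{ is even and every }\nu_i\text{ is odd}. \tag{19}$$
If the rule is tie-free, it seeks the extremum when this parity condition holds and loses the extremum otherwise.

*Proof.* We treat sufficiency and necessity separately.

*A. Update Count and Sufficiency*

The nominal run restarts from the held value zero at each multiple of $N$, so we may take $L=1$. If $N$ is even, then $m[k+N/2]=\operatorname{diag}\{(-1)^{\nu_i}\}m[k]$. This map preserves norms, so the schedule has period $N/2$.

For $k\in\mathcal K$, (5) and (10) imply $\tau[k]>\gamma z[k+\tau[k]]\ge\gamma(z[k]-\tau[k])$. Hence
$$\tau[k]>\gamma z[k]/2. \tag{20}$$
A shell $\{x<z\le2x\}$ consists of at most four arcs of length at most $x$. By (20), it contains at most $4(1+2/\gamma)$ updates. Summing over dyadic shells gives $U\le C\ln N$. Lemma 2(c),(e) give $U\ge c\ln N$, and $W>0$ for large $N$.

If $N$ is even and all harmonics are odd, then $s[k+N/2]=-s[k]$ while $w[k+N/2]=w[k]$. Thus $b=0$.

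*B. Necessity*

Suppose that the parity condition fails and $b=0$. Choose a harmonic $\nu$ and an index set $I$ as follows.

- If $N$ is odd, take an odd harmonic, which exists by Assumption 2, and let $I=\mathbb Z/N\mathbb Z$.
- If $N$ is even, take an even harmonic and let $I=\mathbb Z/\frac N2\mathbb Z$.

In both cases $d[j]$, $z[j]$ and $x_j=\nu j/N\in\mathbb Q/\mathbb Z$ are well defined on $I$. With $\Sigma=\{j\in I:d[j]\ne0\}$, Lemma 2(d) gives
$$\sum_{j\in\Sigma}d[j]\chi(x_j)=0. \tag{21}$$
We find a term of this sum that the other terms cannot cancel.

*Step 1: The support is sparse.* Since $\Sigma\subset\mathcal K\cup(-\mathcal K)$, each shell contains at most $C_3=\lceil8(1+2/\gamma)\rceil$ points of $\Sigma$. In particular, $|\Sigma|\le C\ln N$.

Fix $\varepsilon=1/(256\bar\nu C_3^2)$. Call $j\in\Sigma$ *inner* if $z[j]\le\varepsilon N$, and *outer* otherwise. There are at most $J=C_3\lceil\log_2(1/\varepsilon)\rceil$ outer points. Summing a geometric series over the shells gives
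$$\sum_{j\text{ inner}}\sqrt{z[j]/N}\le4C_3\sqrt\varepsilon=\frac1{4\sqrt{\bar\nu}}. \tag{22}$$

*Step 2: The support has many small elements.* For an integer $x\ge1$, let $k$ be the first update at or after $\lceil4C_2/\gamma\rceil x$. Lemma 2(b) gives $k<\Gamma x$ for an integer constant $\Gamma$. If $\Gamma x\le N/4$, then $z[k]=k$, and (20) yields
$$D[k+1]\ge\tau[k]>\gamma k/2\ge2C_2x\ge D[x].$$
So $d$ is nonzero somewhere in $[x,\Gamma x)$. For large $N$ we can therefore select $J+1$ points of $\Sigma$ in $[1,B]$, where $B=\Gamma^{J+1}$ does not depend on $N$.

*Step 3: Outer points.* For large $N$, distinct selected points $k,k'$ satisfy $0<\nu|k-k'|/N\le\nu B/N<1$. Hence $\operatorname{ord}(x_k-x_{k'})\ge N/(\nu B)$. For every $j$,
$$\operatorname{ord}(x_k-x_{k'})\le\operatorname{ord}(x_j-x_k)\operatorname{ord}(x_j-x_{k'}).$$
Each outer $j$ thus has $\operatorname{ord}(x_j-x_k)<\sqrt{N/(\nu B)}$ for at most one selected $k$. There are more selected points than outer points, so some selected $k$ satisfies
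$$\operatorname{ord}(x_j-x_k)\ge\sqrt{N/(\nu B)}\quad\text{for all outer }j. \tag{23}$$

*Step 4: Inner points.* Fix this $k$, and let $j\ne k$ be inner. Put $\varepsilon_j=\nu(z[j]+B)/N$, which is less than $1/2$ for large $N$. Write $j=t+v$ with $t\in\frac N2\mathbb Z$ and $|v|=z[j]$.

If $\nu t/N$ is an integer, then $t$ represents zero in $I$, so $v\ne k$. In this case $x_j-x_k$ is nonzero and lies within $\varepsilon_j$ of zero.

Otherwise $N$ is odd, and $x_j-x_k$ has odd order and lies within $\varepsilon_j$ of $1/2$. A fraction with odd denominator $o$ is at distance at least $1/(2o)$ from $1/2$.

In both cases,
$$\operatorname{ord}(x_j-x_k)\ge\frac1{2\varepsilon_j}>1. \tag{24}$$

*Step 5: Contradiction.* By (23) and (24), $x_j\ne x_k$ for all $j\in\Sigma\setminus\{k\}$. Apply Lemma 3 of Appendix A to (21), and use the standard bound $\varphi(o)\ge\sqrt{o/2}$. With (22)–(24), this gives
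$$1\le\sqrt2J\Big(\frac{\nu B}N\Big)^{1/4}+2\sum_{j\text{ inner}}\sqrt{\varepsilon_j}\le\sqrt2J\Big(\frac{\nu B}N\Big)^{1/4}+\frac12+2|\Sigma|\sqrt{\frac{\nu B}N}.$$
The right-hand side tends to $1/2$ as $N\to\infty$, a contradiction. This proves (19), and Lemma 1 gives the remaining claims. ∎

The obstruction can be removed by changing the dither. The device is the inverse-repeat signal of system identification [17].

**Corollary 1.** In the setting of Theorem 2, let $N\ge N_0$ and let (5) be tie-free. Replace $s[k]$ by $(-1)^{\lfloor k/N\rfloor}s[k]$ in both the dither and the demodulator. Then (5) seeks the extremum with $\Theta(\ln N)$ updates per $N$ steps, for all parities of $N$ and the harmonics.

*Proof.* The rule restarts at multiples of $N$ and is invariant under a change of sign. Its schedule and the matrix $W$ are therefore unchanged, while the mean of the held dither over $2N$ steps is zero. The proof of Lemma 1 uses only periodicity of $s$, so it applies with period $2N$. ∎

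**Remark 1 (Relation to [1]).** Lemmas 1 and 2(a) show that the implemented loop updates at two consecutive steps in every period while it remains in $\Omega_R$. Theorem 2 shows that the residual bound $\mathcal O(a+h)$ of [1, Theorem 1] can fail for arbitrarily small thresholds. The step of that proof that does not hold is the $\mathcal O(h)$ closeness of $\hat G$ to its average. Even at the optimizer, $\hat G$ oscillates with amplitude of order $|Q^*|/a$, and this oscillation determines the updates.

**Remark 2 (Role of the Error Bound).** The lower bound in Theorem 1 is the cost of safety. A clock that updates every $\tau$ steps, with $\tau$ coprime to $N$, has $w\equiv1$. By Lemma 1 it seeks the extremum for any such $\tau$, although it is not safe when $\tau>1$.

## V. Numerical Examples

Both examples are direct evaluations of (7) on the nominal run.

**Example 1.** The simulation in [1] uses harmonics $(7,5)$, equal amplitudes, $\rho^2=0.8/1.7^2$ and a phase increment of $0.18$ per step. The nearest case of Assumption 2 is $N=35$, with increment $0.1795$. Then $s[k]=(\sin(2\pi k/5),\sin(2\pi k/7))^\top$.

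After an update at $k-1$, step $k$ is skipped exactly when the two quantities $(s_i[k]-s_i[k-1])^2-\rho^2s_i[k]^2$ have a nonpositive sum. Their values are as follows.

| Residue of $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $i=1$, modulo 5 | 0.905 | 0.654 | 0.036 | 1.286 | −0.118 | | |
| $i=2$, modulo 7 | 0.611 | 0.442 | −0.226 | 0.241 | 0.701 | 0.030 | −0.132 |

The skipped steps are $2,9,19,27,34$. After each of them, the error in the first component forces an update. Hence $U=30$ and
$$b=\frac1{35}\sum_{k\text{ skipped}}(s[k-1]-s[k])\approx(0.0519,\,-0.0066)^\top.$$
With the values $Q^*=100$ and $a_i=0.1$ of [1], the first term in the braces of (8) is approximately $(104,-13)^\top$ at the optimizer. For comparison, the true gradient at the initial condition used in [1] is $(80,35)^\top$.

**Example 2.** The bias at odd periods need not vanish as sampling becomes faster. Take $n=1$, $\nu_1=1$ and $\rho=1-\epsilon$ with $0<\epsilon\le0.01$. Let $N$ be an odd integer nearest to $20\pi\epsilon^{-J}$, and put $\phi=2\pi/N$.

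While $|s|$ increases, successive held magnitudes satisfy $v_j/\epsilon<v_{j+1}\le v_j/\epsilon+\phi$. The positive half-wave starts from $v_0=\sin\phi$, and the negative one from $v_0=\sin(\phi/2)$. For large $J$, the corresponding values of $v_J$ lie in $(0.099,0.102)$ and $(0.049,0.052)$. Both exceed $\epsilon$, so no larger magnitude is sampled in that half-wave.

The positive value is held whenever $s\ge0.102$, which is more than $46\%$ of the period. Therefore
$$b>0.099\cdot0.46-0.052/2>0.019$$
for infinitely many odd $N$.

## VI. Conclusions

For the loop of [1] with a nonzero extremum value and small amplitude and gain, the savings available under a relative error bound are governed by the arithmetic of the dither period. When the harmonics are coprime to $N$, tie-free finite-state triggers need order $\ln N+p\ln(1+q/p)$ updates per period, and this order is attained. For large $N$, the tie-free static rule works exactly when the period is even and all harmonics are odd. Its logarithmic update count is then of optimal order among safe finite-state triggers.

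The admissible amplitude $a^*$ depends on $N$ and on the trigger, and we give no uniform lower bound on a nonzero bias. The trigger constructed in Theorem 1 may need a very large counter. Triggers with real-valued memory, periods incommensurate with the sampling period, and loops with a washout filter are not covered.

## References

[1] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and F. Allgöwer, "Event-triggered discrete-time multivariable extremum seeking systems," arXiv:2607.25223, 2026.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

[3] J.-Y. Choi, M. Krstić, K. B. Ariyur, and J. S. Lee, "Extremum seeking control for discrete-time systems," *IEEE Trans. Autom. Control*, vol. 47, no. 2, 2002.

[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, pp. 1680–1685, 2007.

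[5] A. Eqtami, D. V. Dimarogonas, and K. J. Kyriakopoulos, "Event-triggered control for discrete-time systems," in *Proc. American Control Conference*, 2010.

[6] V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krstić, "Event-triggered and periodic event-triggered extremum seeking control," *Automatica*, vol. 174, 112161, 2025.

[7] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and F. Allgöwer, "Discrete-time event-triggered extremum seeking," arXiv:2604.01450, 2026.

[8] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Small-gain analysis of robust event-triggered extremum seeking for scalar maps," arXiv:2611.25161, 2026.

[9] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Robust event-triggered extremum seeking: A small gain paradigm," arXiv:2612.06890, 2026.

[10] M. Abdelgalil and J. I. Poveda, "On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach," arXiv:2512.09113, 2025.

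[11] G. de A. Gleizer and M. Mazo Jr., "Chaos and order in event-triggered control," arXiv:2201.04462, 2022.

[12] E.-W. Bai, L.-C. Fu, and S. S. Sastry, "Averaging analysis for discrete time and sampled data adaptive systems," *IEEE Trans. Circuits Syst.*, vol. 35, no. 2, 1988.

[13] T. Y. Lam and K. H. Leung, "On vanishing sums of roots of unity," *J. Algebra*, vol. 224, pp. 91–109, 2000.

[14] J. P. Steinberger, "Minimal vanishing sums of roots of unity with large coefficients," *Proc. London Math. Soc.*, vol. 97, 2008.

[15] I. Łaba and I. Londner, "Combinatorial and harmonic-analytic methods for integer tilings," arXiv:2106.14042, Sec. 5.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[17] K. Godfrey, Ed., *Perturbation Signals for System Identification*. Prentice Hall, 1993.

## Appendix

### A. Vanishing Sums of Roots of Unity

The following lemma averages the cuboid identity of [14], [15]. We include the proof of that identity.

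**Lemma 3.** Suppose that $\sum_{j=0}^td_j\chi(x_j)=0$, where $d_j\in\mathbb Q$ and $x_j\in\mathbb Q/\mathbb Z$. If $d_0\ne0$ and $x_j\ne x_0$ for all $j\ge1$, then
$$\sum_{j=1}^t\frac1{\varphi(\operatorname{ord}(x_j-x_0))}\ge1.$$

*Proof.* Translate so that $x_0=0$. Let $\mathcal G$ be a cyclic subgroup of order $o\ge2$ containing all $x_j$, and put $f(x)=\sum_{j:x_j=x}d_j$ on $\mathcal G$. By (1), the transform $\sum_xf(x)\chi(\xi x)$ vanishes whenever $\xi$ is coprime to $o$.

For each prime $\ell\mid o$, independently choose a uniformly random element $v_\ell$ of order $\ell$. For a set $S$ of these primes, let $v_S=\sum_{\ell\in S}v_\ell$. The transform of
$$x\mapsto\sum_S(-1)^{|S|}f(x+v_S)$$
equals the transform of $f$ multiplied by $\prod_\ell(1-\chi(-\xi v_\ell))$. This product vanishes whenever $\xi$ is not coprime to $o$. The displayed function is therefore identically zero.

Since $f(0)\ne0$, some $v_S$ with $S\ne\emptyset$ must equal some $x_j$ with $j\ge1$. The element $v_S$ is uniform among the elements of order $\prod_{\ell\in S}\ell$. A given $x_j$ can thus be hit by at most one set $S$, with probability at most $1/\varphi(\operatorname{ord}x_j)$. The union bound proves the claim. ∎

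### B. Averaging Along the Actual Updates

*Proof of Lemma 1.* In this proof, implied constants may depend on the map, $R$, $K$, the dither and the trigger. They do not depend on $a$, $h$ or the initial condition.

*1) The updates are nominal.* For small $a$, and while $\tilde\theta\in\Omega_R$, the quantity $|y|$ is bounded above and away from zero. Each step changes $\tilde\theta$ by $\mathcal O(h/a)=\mathcal O(a^2)$.

The nominal holding times are bounded, because the run is eventually periodic. If the actual and nominal runs agree before step $k$, it follows that $y[k_l]/y[k]=1+\mathcal O(a)$. Hence
$$(\hat G[k_l],\hat G[k])=\frac{2y[k]}a\big((1+\mathcal O(a))m[k_l],\,m[k]\big).$$
The nominal run visits finitely many pairs $(m[k_l],m[k])$, and no test vanishes at any of them. By continuity and scale invariance, all signs at step $k$ are nominal once $a$ is small enough. Induction proves the first claim.

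*2) One period of the schedule.* For an update $k_l\in[k,k+P)$, the map (2) gives
$$y[k_l]=Q(\theta^*+\tilde\theta[k])+a\,s[k_l]^\top AH^*\tilde\theta[k]+\mathcal O(a^2).$$
The same expansion holds for the last update before $k$. After the transient, phase $j$ supplies the held sample on $Lw[j]$ of any $P$ consecutive steps. Summing (4) over these steps gives (8).

*3) The case $b\ne0$.* Choose $v$ with $v^\top KA^{-1}b=\operatorname{sgn}Q^*$. On $\theta^*+\Omega_R$, the map has the sign of $Q^*$ and satisfies $|Q|\ge Q_0>0$. For small $a$, (8) gives
$$v^\top\tilde\theta[k+P]\le v^\top\tilde\theta[k]-hP\Big(\frac{2Q_0}a-\mathcal O(1)\Big)\le v^\top\tilde\theta[k]-\frac{hPQ_0}a.$$
Since $v^\top x$ is bounded on $\Omega_R$, the solution leaves $\Omega_R$ within $\mathcal O(a/h)$ steps.

*4) The case $b=0$ and $W>0$.* For $K=\kappa A^2$, the linear term in (8) has matrix $\kappa AWAH^*$. This matrix is self-adjoint and positive definite in the $H^*$ inner product. Let $\lambda$ be its smallest eigenvalue. For small $h$,
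$$\|\tilde\theta[k+P]\|_{H^*}\le(1-\lambda hP)\|\tilde\theta[k]\|_{H^*}+\mathcal O(ha).$$
The displacement during the transient, or within one block, is $\mathcal O(a^2)$. Iteration therefore gives
$$\|\tilde\theta[k]\|_{H^*}\le\exp(-\lambda hk)\|\tilde\theta[0]\|_{H^*}+\mathcal O(a)$$
up to and including the first exit from $\Omega_R$. If $\tilde\theta[0]\in\Omega_{R/2}$ and $a$ is small, the right-hand side is less than $R$, so no exit occurs. Adding the dither in (3) yields (6). ∎
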